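# A Short Proof of Connectedness for Biobjective Matroid Problems with Binary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the simultaneous minimization of two linear functions over the bases of a matroid, one of which has coefficients in $\{0,1\}$. Gorski, Klamroth and Sudhoff proved that all efficient bases of this problem are supported and that the efficient set is connected under single exchanges. We prove both statements at once, using only the basis exchange axiom and the intermediate value theorem. The same two lemmas show that minimal swaps generate the non-dominated set. As a consequence, any two efficient bases $A$ and $B$ are joined by a path of efficient bases of length $|A\setminus B|$.

## 1. Introduction

Neighborhood search can enumerate the efficient solutions of a multiobjective combinatorial problem when these solutions form a connected graph. For matroids this fails in general, as Ehrgott and Klamroth [4] showed for spanning trees. Ehrgott [3] proved, however, that the *supported* efficient bases are always connected.

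Gorski, Klamroth and Sudhoff [8], extending Gorski's dissertation [7], established connectedness of the whole efficient set when there are two objectives and one of them has binary coefficients. They start from two results of Gabow and Tarjan [6, Theorem 3.1 and Lemma 3.2] and deduce that the costs of successive minimal swaps are non-decreasing. A comparison of slopes then shows that all efficient bases are supported, and Ehrgott's theorem finishes the proof.

Both halves of this argument have since been revisited. Fukuda, Iwata and Nakagawa [5] extend supportedness to M$^\natural$-convex functions, again through an augmentation theorem and the monotonicity of swap costs. Do et al. [2] reprove Ehrgott's theorem by following the greedy algorithm along adjacent transpositions of the ground set. Bachtler, Fritz and Ruzika [1] derive it from the weight set decomposition, by joining the connected optimal sets of weighted sum problems. They also analyze a parametric neighborhood search for general biobjective problems.

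**Contribution.** We give a self-contained proof of supportedness and connectedness [8, Lemma 5.2 and Theorem 5.3], for arbitrary real costs in the first objective. Given an efficient basis with binary cost $k$, we choose a weighted sum for which the best basis of binary cost at least $k$ ties with the best basis of binary cost less than $k$. A path of optimal bases between the two must step from $k$ to $k-1$. This one step shows both that the given basis is supported and that it is connected to an efficient basis of smaller binary cost. The proof needs no augmentation theorem, monotonicity of swap costs or slopes, symmetric exchange, greedy algorithm or weight set decomposition, and it does not invoke Ehrgott's theorem.

The simplification lies in how classical tools are combined. Lemma 4.1 is a form of the well-known local optimality criterion for matroids, and we include its proof. Moving within the optimal sets of weighted sums is the idea behind [1, 3]. Penalizing one class of elements by a Lagrange multiplier is a standard device (cf. Gusfield [9]). Ravi and Goemans [11] used a walk between Lagrangian optima on opposite sides of a budget for the constrained spanning tree problem.

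**Organization of the paper.** Sections 2 and 3 fix the terminology and record three immediate observations. The main theorem is proved in Section 4. Section 5, which that proof does not use, derives consequences for neighborhood search. Section 6 concludes.

## 2. Matroid and Biobjective Optimization Preliminaries

### 2.1. Matroids

Let $\mathcal X$ be the set of bases of a matroid of rank $m$ on a ground set $\mathcal E$ with $n$ elements. We abbreviate $(B\setminus\{e\})\cup\{f\}$ to $B-e+f$. All bases have $m$ elements and satisfy the *basis exchange axiom* (see [10]):

$$\text{for } A,B\in\mathcal X \text{ and } e\in B\setminus A \text{ there is } f\in A\setminus B \text{ with } B-e+f\in\mathcal X. \tag{B}$$

Bases $A$ and $B$ are *adjacent*, or *neighbors*, if $|A\setminus B|=1$. A *path* is a sequence of bases in which consecutive members are adjacent. A set of bases is *connected* if any two of its members are joined by a path inside the set. For $w:\mathcal E\to\mathbb R$ we put $w(B)=\sum_{e\in B}w(e)$.

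### 2.2. Biobjective Optimization

Let $c,b:\mathcal E\to\mathbb R$. A basis $A$ *dominates* $B$ if $c(A)\le c(B)$ and $b(A)\le b(B)$, with at least one strict inequality. The bases that are not dominated form the *efficient set* $\mathcal X_E$. Their outcome vectors $(c(B),b(B))$ form the *non-dominated set* $\mathcal Y_N$. For $\lambda\ge0$ let

$$w_\lambda=c+\lambda b,\qquad \mathcal X_\lambda=\{B\in\mathcal X:\ w_\lambda(B)\le w_\lambda(B')\text{ for all }B'\in\mathcal X\}.$$

A basis is *supported* if it lies in $\mathcal X_\lambda$ for some $\lambda>0$.

## 3. Problem Formulation and Notation

From now on $c:\mathcal E\to\mathbb R$ is arbitrary and $b:\mathcal E\to\{0,1\}$. We study the problem

$$\min_{B\in\mathcal X}\ (c(B),b(B)). \tag{BBMP}$$

We call $c(B)$ the *cost* and $b(B)$ the *level* of $B$, and write $\ell$ for the lowest level of any basis. Levels are integers, and the levels of adjacent bases differ by at most one. We use three observations.

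* **(O1)** For $\lambda>0$ we have $\mathcal X_\lambda\subseteq\mathcal X_E$, because a dominating basis would have smaller weight $w_\lambda$.
* **(O2)** Efficient bases of equal level have equal cost, because otherwise one would dominate the other. Hence, if $\lambda>0$ and $\mathcal X_\lambda$ contains a basis of level $k$, then it contains every efficient basis of level $k$.
* **(O3)** If $\lambda$ exceeds all differences between costs of bases, then $b(A)<b(B)$ implies $w_\lambda(A)<w_\lambda(B)$.

## 4. Connectedness of the Efficient Set

The first lemma concerns a single objective. It is the only place where (B) is used.

**Lemma 4.1.** *Let $w:\mathcal E\to\mathbb R$, and let $A$ be a basis with no neighbor of smaller weight. Then from every basis $B$ there is a path to $A$ along which $w$ never increases. In particular, $A$ has minimum weight, and the set of minimum weight bases is connected.*

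*Proof.* Suppose that $B\ne A$, and let $e$ be a heaviest element of $B\setminus A$. By (B) there is $f\in A\setminus B$ with $B-e+f\in\mathcal X$. By (B) again there is $e'\in B\setminus A$ with $A-f+e'\in\mathcal X$. The assumption on $A$ and the choice of $e$ give

$$w(f)\le w(e')\le w(e).$$

Thus $B-e+f$ is no heavier than $B$ and has one more element in common with $A$. Repeating this step yields the path. If $B$ has minimum weight, then so does every basis on the path. ∎

The second lemma finds a weighted sum that links two consecutive levels.

**Lemma 4.2.** *Let $A$ be an efficient basis of level $k>\ell$. Then there is $\lambda>0$ such that $\mathcal X_\lambda$ contains both $A$ and a basis of level $k-1$.*

*Proof.* The functions

$$g(\lambda)=\min_{B\in\mathcal X:\ b(B)\ge k}w_\lambda(B),\qquad h(\lambda)=\min_{B\in\mathcal X:\ b(B)<k}w_\lambda(B)$$

are minima of non-empty finite families of affine functions, so they are continuous. Since $A$ is efficient, $g(0)\le c(A)<h(0)$. By (O3), $g(\lambda)>h(\lambda)$ for large $\lambda$. Hence $g(\lambda)=h(\lambda)$ for some $\lambda>0$.

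For this $\lambda$, the set $\mathcal X_\lambda$ contains a basis of level at least $k$ and a basis of level less than $k$. By Lemma 4.1 they are joined by a path in $\mathcal X_\lambda$. The level changes by at most one in each step, so the path visits both level $k$ and level $k-1$. By (O2), $A\in\mathcal X_\lambda$. ∎

We can now prove the theorem of Gorski, Klamroth and Sudhoff.

**Theorem 4.3.** *Every efficient basis of* (BBMP) *is supported, and $\mathcal X_E$ is connected.*

*Proof.* For each $\lambda>0$, the set $\mathcal X_\lambda$ is a connected subset of $\mathcal X_E$ by Lemma 4.1 and (O1). For large $\lambda$ it is exactly the set of efficient bases of level $\ell$, by (O3) and (O2). These bases are therefore supported and form a connected set.

By Lemma 4.2, every other efficient basis is supported and is joined within $\mathcal X_E$ to a basis one level lower. By induction on the level, it is joined within $\mathcal X_E$ to a basis of level $\ell$. ∎

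The following example explains why the proof works with the sets $\mathcal X_\lambda$ instead of individual levels.

**Example 4.4.** Take a path with two edges and replace edge $i$ by two parallel edges $e_i,f_i$ with $(c(e_i),b(e_i))=(0,1)$ and $(c(f_i),b(f_i))=(1,0)$. All four spanning trees minimize $c+b$, so they are efficient. The two trees of level one, $\{e_1,f_2\}$ and $\{f_1,e_2\}$, are not adjacent. Every path between them must leave their level.

## 5. Solving the Problem by Neighborhood Search

### 5.1. Minimal Swaps

As in [6, 8], a *swap* replaces a basis $A$ by a neighbor $A-e+f$ with $b(e)=1$ and $b(f)=0$. It is *minimal* if $c(f)-c(e)$ is smallest among all swaps at $A$. The two lemmas also yield the algorithmic result [8, Theorem 4.8].

**Theorem 5.1.** *Every efficient basis $A$ of level $k>\ell$ admits a swap, and every minimal swap at $A$ gives an efficient basis. Consequently, if one starts from a lexicographic minimizer of $(c,b)$ and applies minimal swaps as long as possible, one obtains exactly one efficient basis for each point of $\mathcal Y_N$.*

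*Proof.* Take $\lambda$ from Lemma 4.2. Choose $\mu>\lambda$ so close to $\lambda$ that $w_\mu(B)>w_\mu(A)$ for all bases $B\notin\mathcal X_\lambda$. A basis of level $k-1$ in $\mathcal X_\lambda$ has smaller weight $w_\mu$ than $A$. By Lemma 4.1, so does some neighbor $A'$ of $A$. The choice of $\mu$ forces $A'\in\mathcal X_\lambda$, and hence

$$0>w_\mu(A')-w_\mu(A)=(\mu-\lambda)\bigl(b(A')-b(A)\bigr).$$

Thus $A'$ is efficient and arises from $A$ by a swap. Any minimal swap gives a basis of the same level as $A'$ and of no greater cost, which is therefore efficient too.

A lexicographic minimizer is efficient and dominates all bases of higher level. Starting from it, the procedure visits one efficient basis on each level down to $\ell$. By (O2), it meets every point of $\mathcal Y_N$ exactly once. ∎

The starting basis can be found greedily. There are at most $m$ swaps, and each is found with at most $mn$ independence tests, so the procedure is polynomial. The faster implementation in [8] uses a recursion from [6], which we do not revisit.

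### 5.2. Shortest Paths between Efficient Bases

Every path from $A$ to $B$ has at least $|A\setminus B|$ steps. A perturbation of the costs shows that this bound is attained inside the efficient set.

**Corollary 5.2.** *Any two efficient bases $A$ and $B$ are joined by a path in $\mathcal X_E$ with exactly $|A\setminus B|$ steps.*

*Proof.* We use induction on $|A\setminus B|$, the case $A=B$ being trivial. By symmetry assume that $b(A)\ge b(B)$, and choose $\lambda>0$ with $A\in\mathcal X_\lambda$. If some neighbor of $A$ in $\mathcal X_\lambda$ shares more elements with $B$ than $A$ does, apply the induction hypothesis to that neighbor and $B$.

Otherwise, define $c'$ by lowering the cost of each element of $B$ by $\varepsilon>0$. Take $\varepsilon$ so small that all strict inequalities between costs of bases, and between their weights $w_\lambda$, are preserved. Then no neighbor of $A$ is better than $A$ for $c'+\lambda b$. By Lemma 4.1 and (O1), $A$ is efficient for $(c',b)$.

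Starting from $A$, apply $b(A)-b(B)$ swaps that are minimal for $c'$. By Theorem 5.1 these swaps exist, and each resulting basis minimizes $c'$, and hence $c$, on its level. By Lemma 4.2 each of these levels contains a member of $\mathcal X_E$, so the whole path lies in $\mathcal X_E$. It ends at $B$, which is the unique minimizer of $c'$ on its level. Only elements with $b=1$ leave and only elements with $b=0$ enter. Thus no element moves twice, and the path has $|A\setminus B|$ steps. ∎

## 6. Conclusions

Supportedness and connectedness for (BBMP) rest on two facts: the optimal bases of each weighted sum form a connected set, and a path of bases cannot skip a level. The matroid structure supplies the first fact and the binary costs supply the second. The proof of Theorem 4.3 therefore applies to any finite biobjective problem with an adjacency relation in which the optimal sets of positive weighted sums are connected and one integer-valued objective changes by at most one between neighbors.

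## References

[1] O. Bachtler, F. Fritz, S. Ruzika. An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615, 2026.

[2] A. V. Do, A. Neumann, F. Neumann, A. M. Sutton. Rigorous runtime analysis of MOEA/D for solving multi-objective minimum weight base problems. arXiv:2306.03409, 2023.

[3] M. Ehrgott. On matroids with multiple objectives. *Optimization* 38 (1996), 73–84.

[4] M. Ehrgott, K. Klamroth. Connectedness of efficient solutions in multiple criteria combinatorial optimization. *European Journal of Operational Research* 97 (1997), 159–166.

[5] E. H. Fukuda, S. Iwata, I. Nakagawa. Biobjective optimization with M-convex functions. arXiv:2507.23423, 2025, revised 2026.

[6] H. N. Gabow, R. E. Tarjan. Efficient algorithms for a family of matroid intersection problems. *Journal of Algorithms* 5 (1984), 80–131.

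[7] J. Gorski. *Multiple Objective Optimization and Implications for Single Objective Optimization.* Dissertation, Bergische Universität Wuppertal, 2010.

[8] J. Gorski, K. Klamroth, J. Sudhoff. Biobjective optimization problems on matroids with binary costs. *Optimization*, 2023. Statement numbers refer to arXiv:2108.00709.

[9] D. Gusfield. Matroid optimization with the interleaving of two ordered sets. *Discrete Applied Mathematics* 8 (1984), 41–50.

[10] J. G. Oxley. *Matroid Theory.* Oxford University Press, 1992.

[11] R. Ravi, M. X. Goemans. The constrained minimum spanning tree problem. In *Algorithm Theory – SWAT '96*, Lecture Notes in Computer Science 1097, Springer, 1996, 66–75.
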